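# A Short Proof of the Hat and Squeeze Bounds for Transformed Density Rejection with Inflection Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Botts, Hörmann and Leydold showed that a transformed density with at most one inflection point in a compact interval is enclosed there by two lines, chosen from its secant and its two endpoint tangents. Their theorem lists eight cases. We obtain it from one inequality, whose proof needs no comparison of these cases. The only hypothesis is that the function is concave and then convex, or convex and then concave. Under the smoothness assumptions of the original paper, the same inequality gives the criteria that identify the case.

**Keywords** Transformed density rejection · inflection points · concave–convex functions

**Mathematics Subject Classification** 65C10 · 26A51

## 1 Introduction

To sample from a density $f$ by acceptance-rejection, one needs a hat function that lies above $f$. A squeeze function that lies below $f$ saves evaluations of the density. A general-purpose generator has to construct both from a small amount of information about $f$.

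Devroye (1984) gave such a construction for log-concave densities, and Gilks and Wild (1992) built adaptive bounds from tangents and secants of the log-density. Hörmann (1995) replaced the logarithm by a more general increasing transformation $T$ for which $\tilde f=T\circ f$ is concave. Evans and Swartz (1998) also allowed intervals on which $\tilde f$ is convex, at the price of locating its inflection points. Botts (2010) avoided this step by means of a further transformation.

Botts, Hörmann and Leydold (2011, 2013) then showed that tangents and secants suffice on a compact interval with at most one inflection point. This is their main result, Theorem 1 below. Hörmann and Leydold (2022) later developed a version of the algorithm that needs no second derivative. The only proof of the theorem known to us is the one in the 2011 report; we have not been able to consult the full texts of the 2013 and 2022 papers. That proof introduces two auxiliary secants through the inflection point and distinguishes four positions of the endpoint tangents. It uses one chain of inequalities when the bound is a tangent and another when it is the secant, and it excludes the fourth position by contradiction.

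Related bounds occur in other fields. Udell and Boyd (2014, Sect. 4) describe the convex envelope of a sigmoidal function, and Zhang et al (2022) use endpoint tangents to bound sigmoid activation functions. An (2026, Lemma 4.3) bounds a function by a constant, using a tangent on its concave part and endpoint values on its convex parts. This two-step device also underlies the treatment of case (Ia) by Botts et al (2011), and we borrow it.

Our contribution is to apply the device to the *maximum of a tangent and the secant*. The two lines meet at an endpoint, so on the interval their maximum is itself a line. A single argument therefore covers both kinds of bound, and the cases merely record which line was selected. Section 2 contains the proofs, Section 3 states the resulting rule for the algorithm, and Section 4 gives an example.

## 2 The Proposed Proof

Section 2.1 fixes the hypotheses and notation. The main theorem is proved in Section 2.2, and the criteria for its cases in Section 2.3. We use only the elementary fact that a concave function lies below its tangents and above its secant, together with the reverse statement for convex functions.

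### 2.1 Conditions

Let $\tilde f$ be a real function on a compact interval $[b_l,b_r]$ with $b_l<b_r$. We call it *concave–convex* if, for some $y\in[b_l,b_r]$, it is concave on $[b_l,y]$ and convex on $[y,b_r]$. We call it *convex–concave* if $-\tilde f$ is concave–convex. Since $y$ may be an endpoint, a concave or convex function is of both kinds.

**Condition 1** The function $\tilde f$ is concave–convex or convex–concave.

The main theorem needs nothing more. For the criteria we use the standing assumptions of Botts et al (2011), which we collect in one condition.

**Condition 2** The function $\tilde f$ is continuous. It is $C^1$ outside a finite set, where its one-sided derivatives exist but may be infinite. It is $C^2$ outside a finite set of points, at each of which $\tilde f''$ changes sign. The zeros of $\tilde f''$ are finite in number.

If Condition 2 holds and $(b_l,b_r)$ contains at most one inflection point, then Condition 1 holds. Indeed, on an open interval without inflection points, $\tilde f''$ exists and does not change sign. So $\tilde f$ is concave or convex on that interval and, by continuity, on its closure. At an inflection point the sign changes. Thus Condition 1 covers every function in the original theorem.

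Derivatives at $b_l$ and $b_r$ are one-sided. Under Condition 1 the first derivatives at these points exist in $[-\infty,\infty]$, because the difference quotients are monotone near each endpoint. Put

$$R=\frac{\tilde f(b_r)-\tilde f(b_l)}{b_r-b_l},\qquad \tilde r(x)=\tilde f(b_l)+R\,(x-b_l),$$

$$\tilde t_l(x)=\tilde f(b_l)+\tilde f'(b_l)(x-b_l),\qquad \tilde t_r(x)=\tilde f(b_r)+\tilde f'(b_r)(x-b_r),$$

with the convention $\pm\infty\cdot0=0$ for vertical tangents. Then

$$\tilde t_l(x)-\tilde r(x)=\bigl(\tilde f'(b_l)-R\bigr)(x-b_l),\qquad \tilde t_r(x)-\tilde r(x)=\bigl(\tilde f'(b_r)-R\bigr)(x-b_r).\tag{1}$$

Neither difference changes sign on $[b_l,b_r]$.

### 2.2 Bounding the transformed density

Let $\tilde t_m$ denote the tangent at an endpoint where $\tilde f$ takes the larger of its two endpoint values.

**Theorem 1** (Botts et al 2011) *Under Condition 1, at least one row of the following table is valid.*

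| Case | Shape of $\tilde f$ | Bounds on $[b_l,b_r]$ |
|---|---|---|
| (Ia) | concave near $b_l$ | $\tilde t_r\le\tilde f\le\tilde t_l$ |
| (Ib) | convex near $b_l$ | $\tilde t_l\le\tilde f\le\tilde t_r$ |
| (IIa) | concave near $b_l$ | $\tilde r\le\tilde f\le\tilde t_l$ |
| (IIb) | convex near $b_l$ | $\tilde r\le\tilde f\le\tilde t_r$ |
| (IIIa) | concave near $b_l$ | $\tilde t_r\le\tilde f\le\tilde r$ |
| (IIIb) | convex near $b_l$ | $\tilde t_l\le\tilde f\le\tilde r$ |
| (IVa) | concave on $[b_l,b_r]$ | $\tilde r\le\tilde f\le\tilde t_m$ |
| (IVb) | convex on $[b_l,b_r]$ | $\tilde t_m\le\tilde f\le\tilde r$ |

*Proof* Let $\tilde f$ be concave on $[b_l,y]$ and convex on $[y,b_r]$. We claim that

$$\min(\tilde t_r,\tilde r)\;\le\;\tilde f\;\le\;\max(\tilde t_l,\tilde r).\tag{2}$$

By (1), $\tilde h=\max(\tilde t_l,\tilde r)$ is a line, and we may assume that its slope is finite, since otherwise the upper bound is trivial. On $[b_l,y]$, concavity gives $\tilde f\le\tilde t_l\le\tilde h$. On $[y,b_r]$, the convex function $\tilde f-\tilde h$ is nonpositive at $y$, as just shown, and at $b_r$, where $\tilde f=\tilde r$. Hence it is nonpositive throughout. The lower bound is the upper bound applied to the concave–convex function $x\mapsto-\tilde f(-x)$, whose left tangent is $-\tilde t_r(-x)$ and whose secant is $-\tilde r(-x)$.

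If $\tilde f$ is convex–concave, (2) applied to $-\tilde f$ gives

$$\min(\tilde t_l,\tilde r)\;\le\;\tilde f\;\le\;\max(\tilde t_r,\tilde r).\tag{3}$$

Now read off the table. A concave or convex $\tilde f$ satisfies (IVa) or (IVb). For any other $\tilde f$, the point $y$ is interior and the two bounds are not both $\tilde r$. By (1), each bound is a single line, so the three remaining choices are (Ia), (IIa), (IIIa) in (2) and (Ib), (IIb), (IIIb) in (3). □

*Remark 1* A line through $(b_l,\tilde f(b_l))$ that lies above $\tilde f$ has slope at least $\tilde f'(b_l)$, as one sees by letting $x\downarrow b_l$. Its slope is also at least $R$, as one sees at $x=b_r$. So when $\tilde h$ is finite, it is the lowest such line. This explains the choice of $\tilde h$.

### 2.3 Identifying the case

The companion theorem of Botts et al (2011) follows from the same inequalities.

**Theorem 2** (Botts et al 2011) *Assume Condition 2, and suppose that at most one point of $[b_l,b_r]$ is an inflection point or a zero of $\tilde f''$. Then the following hold, where the last six rows presuppose that $\tilde f''(b_l)$ and $\tilde f''(b_r)$ exist.*

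| Case | | Criterion |
|---|---|---|
| (Ia) | $\Leftrightarrow$ | $\tilde f'(b_l)\ge R$ and $\tilde f'(b_r)\ge R$ |
| (Ib) | $\Leftrightarrow$ | $\tilde f'(b_l)\le R$ and $\tilde f'(b_r)\le R$ |
| (IIa) | $\Leftarrow$ | $\tilde f''(b_l)<0<\tilde f''(b_r)$ and $\tilde f'(b_l)\ge R\ge\tilde f'(b_r)$ |
| (IIb) | $\Leftarrow$ | $\tilde f''(b_l)>0>\tilde f''(b_r)$ and $\tilde f'(b_l)\ge R\ge\tilde f'(b_r)$ |
| (IIIa) | $\Leftarrow$ | $\tilde f''(b_l)<0<\tilde f''(b_r)$ and $\tilde f'(b_l)\le R\le\tilde f'(b_r)$ |
| (IIIb) | $\Leftarrow$ | $\tilde f''(b_l)>0>\tilde f''(b_r)$ and $\tilde f'(b_l)\le R\le\tilde f'(b_r)$ |
| (IVa) | $\Leftrightarrow$ | $\tilde f''(b_l)\le0$ and $\tilde f''(b_r)\le0$ |
| (IVb) | $\Leftrightarrow$ | $\tilde f''(b_l)\ge0$ and $\tilde f''(b_r)\ge0$ |

*Proof* Condition 1 holds by Section 2.1. If both endpoint slopes are at least $R$, then $\tilde f$ is not convex–concave, for (1) and (3) would give $\tilde f=\tilde r$ and $\tilde f''\equiv0$. So $\tilde f$ is concave–convex with $y>b_l$, and (2) is (Ia). Conversely, evaluating (Ia) at $b_r$ and $b_l$ gives the two slope inequalities.

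If $\tilde f''(b_l)<0<\tilde f''(b_r)$, then $\tilde f$ is neither convex near $b_l$ nor concave near $b_r$. So again it is concave–convex with $y>b_l$. By (1), the stated slope conditions turn (2) into (IIa) and (IIIa), respectively.

Concavity implies the criterion for (IVa). Conversely, suppose that this criterion holds and $\tilde f$ is not concave. Then $\tilde f''$ vanishes at each endpoint near which $\tilde f$ is convex. If $\tilde f$ is convex, this gives two zeros. Otherwise it gives a zero at an endpoint in addition to the interior inflection point $y$. Both contradict the hypothesis.

The four rows labelled "b" follow by passing to $-\tilde f$, which exchanges (Ia) with (Ib), (IIa) with (IIIb), (IIIa) with (IIb), and concavity with convexity. □

## 3 The Algorithm

Once the order of the concave and convex parts is known, (2) and (3) specify the hat and the squeeze for $\tilde f$ directly.

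| Shape | Hat | Squeeze |
|---|---|---|
| concave–convex | meets $\tilde f$ at $b_l$, slope $\max(\tilde f'(b_l),R)$ | meets $\tilde f$ at $b_r$, slope $\max(\tilde f'(b_r),R)$ |
| convex–concave | meets $\tilde f$ at $b_r$, slope $\min(\tilde f'(b_r),R)$ | meets $\tilde f$ at $b_l$, slope $\min(\tilde f'(b_l),R)$ |

For a concave or convex function both rows apply, and one takes the row that yields $\tilde t_m$. These are the bounds used by Botts et al (2011), so the rest of their sampler is unchanged. In particular, a bound can be transformed back only if it is finite and stays in the range of $T$.

## 4 An Example

Take $T=\log$ and $\tilde f(x)=x^3$ on $[-1,b]$ with $b>0$. This function is concave–convex, $R=b^2-b+1$, and

$$\tilde f'(-1)-R=(2-b)(b+1),\qquad \tilde f'(b)-R=(2b-1)(b+1).$$

The hat in (2) thus changes from $\tilde t_l$ to $\tilde r$ at $b=2$, and the squeeze changes from $\tilde r$ to $\tilde t_r$ at $b=1/2$. We obtain (IIa) for $b\le1/2$, (Ia) for $1/2\le b\le2$, and (IIIa) for $b\ge2$.

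## 5 Conclusions

On a compact interval, a concave–convex function lies below the larger of its left tangent and its secant. Up to reflection and change of sign, this one statement supplies every bound that transformed density rejection needs on an interval with one inflection point. Its proof uses concavity once and convexity once, and it requires no differentiability in the interior.

## References

An S (2026) Geometry-guided proof distillation for Sendov's conjecture. arXiv:2609.04246

Botts C (2010) A modified adaptive accept-reject algorithm for univariate densities with bounded support. Journal of Statistical Computation and Simulation (as cited in Botts et al 2011)

Botts C, Hörmann W, Leydold J (2011) Transformed density rejection with inflection points. Research Report 110, Institute for Statistics and Mathematics, WU Vienna

Botts C, Hörmann W, Leydold J (2013) Transformed density rejection with inflection points. Statistics and Computing 23(2):251–260

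Devroye L (1984) A simple algorithm for generating random variates with a log-concave density. Computing 33(3–4):247–257

Evans M, Swartz T (1998) Random variable generation using concavity properties of transformed densities. Journal of Computational and Graphical Statistics 7(4):514–528

Gilks WR, Wild P (1992) Adaptive rejection sampling for Gibbs sampling. Applied Statistics 41(2):337–348

Hörmann W (1995) A rejection technique for sampling from T-concave distributions. ACM Transactions on Mathematical Software 21(2):182–193

Hörmann W, Leydold J (2022) A generalized transformed density rejection algorithm. Research report, WU Vienna

Udell M, Boyd S (2014) Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158

Zhang Z, Wu Y, Liu S, Liu J, Zhang M (2022) Provably tightest linear approximation for robustness verification of sigmoid-like neural networks. In: 37th IEEE/ACM International Conference on Automated Software Engineering, arXiv:2208.09872
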